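# HOW MUCH TRAFFIC RANDOMNESS CAN POWER CONTROL ABSORB? THE OPTIMAL PEAK LOAD OF PLANAR LOAD COUPLED NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much of the imbalance caused by randomly placed users is removed by minimizing the peak load of a load coupled network. We consider $M$ base stations on a planar grid with wrap-around, a Poisson number of users with mean $n$ in each cell, bounded demands, and statistically symmetric gains with pathloss exponent $\alpha>2$. We assume that the mean traffic can be supported and that $\ln M$ is at most a small multiple of $n$ (of $n/\ln n$ if $\alpha=3$). At full power, the peak load exceeds the load of perfectly uniform traffic by an amount of order $\sqrt{(\ln M)/n}$. For the optimal power allocation, we prove upper and lower bounds on this excess that match up to constant factors and a small additive term. In particular, let $M\ge n^2$, and let the signal-to-noise ratio be at least of order $n$. Then, with high probability, the excess has order $(\ln M)/n$ if $\alpha>4$, and it is $O(1/n)$ uniformly in $M$ if $\alpha\le3$. If $3<\alpha<4$, it is $O(1/n)$ exactly when $\ln M=O(n^{(4-\alpha)/(\alpha-2)})$. In the interior of the $O(1/n)$ regime, we also compute the coefficient of $1/n$.

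***Index Terms*—** Power control, load coupling, statistical multiplexing, scaling laws, Anderson model

## 1. INTRODUCTION

In networks based on orthogonal frequency-division multiple access, the load of a base station is the fraction of its resource blocks that carry data. A busy base station interferes more with its neighbors, which then need more resource blocks themselves. The load coupled model [1–3] describes this feedback with one nonlinear equation per cell.

Cavalcante and Stańczak [4] studied the power allocation that minimizes the largest load in this model. They proved that it makes all loads equal, and they computed the common value $c^\star$ by bisection. In a simulated stadium with regularly spaced base stations and uniformly distributed users, $c^\star$ was about 40% below the peak load at full power.

Their results do not say how large $c^\star$ is. Even if all cells are statistically identical, the number and the positions of their users fluctuate, and the worst cell gets worse as the network grows. Power control can relieve this cell, but only by pushing load onto other cells, which have fluctuations of their own. It is therefore unclear how close $c^\star$ comes to the load $\bar c$ of perfectly uniform traffic.

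In this study we answer this question for planar grids of $M$ cells with Poisson traffic of $n$ users per cell on average, when $(\ln M)/n$ is small. At full power, the excess over $\bar c$ follows the usual square-root law (Proposition 1). Theorem 1 gives the order of $c^\star-\bar c$, up to a small additive term, as a function of $n$, $M$, the noise, and the pathloss exponent. At a fixed signal-to-noise ratio, power control gains only a constant factor. In large networks with weak noise, it changes the scaling law, with thresholds at the exponents 3 and 4. Above 4, it squares the excess. Below 3, the randomness costs no more than a bounded number of additional users per cell, although the population of a typical cell fluctuates by $\sqrt n$ and no user changes its base station. Theorem 2 gives the exact first-order correction for exponents below 4, under conditions on the noise and the network size.

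The closest earlier study is that of Moustakas, Mertikopoulos, and Bambos [5]. They related power control on a lattice to the Anderson model of disordered solids, described infeasibility by Lifshitz tails, and identified the change of behavior at exponent 4. Their constraints are linear, and their randomness consists of erased links. Our equations are nonlinear, the couplings are random and not symmetric, and the power limit affects the answer. Bordenave and Torrisi [6] found the fluctuations of the optimal peak load of three base stations when users, rather than powers, are reassigned.

The exponents below also have counterparts in the linear Anderson model. The threshold 3 and the exponent above it appear in physical arguments on power-law hopping [7, 8]. The extreme eigenvalue of the planar continuum model is known to grow with the logarithm of the volume [9]. We use none of these results, but the proof of Proposition 2 borrows two ideas from that area: the exponential change of variables in [10] and the series argument of Khas'minskii [11].

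## 2. SYSTEM MODEL

Inequalities, products, and scalar functions of vectors are taken coordinate-wise, and $\mathbf 1$ is the all-ones vector. We fix a number $\tau\in\,]0,1[$. The symbols $C$ and $c_0$ denote positive constants that may change from line to line. These constants, and those implied by $O(\cdot)$, $\lesssim$, and $\asymp$, depend only on $\tau$ and on the law in Assumption 1. An event holds *with high probability* (w.h.p.) if its probability is at least $1-C/M$. In proving such statements we may assume that $M$ is large.

For odd $L\ge3$, the $M=L^2$ base stations form the torus $\mathcal M:=(\mathbb Z/L\mathbb Z)^2$, which we identify with the box of side $L$ centered at $0\in\mathbb Z^2$. Unless stated otherwise, sums over $z$ range over $\mathcal M\setminus\{0\}$. Base station $i$ serves the set $\mathcal N_i$ of users with power $p_i$ per resource block. User $j$ requests the rate $d_j$, and its gain from base station $i$ is $g_{i,j}$. With $K$ resource blocks of bandwidth $B$ and noise power $\sigma^2>0$, the load vector solves $\rho=f(\rho,p)$, where

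$$f_i(\rho,p):=\sum_{j\in\mathcal N_i}\frac{d_j\ln 2}{KB}\,h\!\left(\frac{\sum_{l\ne i}\rho_lp_lg_{l,j}+\sigma^2}{p_ig_{i,j}}\right),\qquad h(x):=\frac1{\ln(1+1/x)}.$$

**Problem 1** [4]. Minimize $\|\rho\|_\infty$ subject to $\rho\ge0$, $\rho=f(\rho,p)$, and $0<p\le p_{\max}\mathbf 1$.

We have $x<h(x)<x+1$. The function

$$\beta(x):=\frac{xh'(x)}{h(x)}=\frac1{(1+x)\ln(1+1/x)}$$

increases from 0 to 1. Consequently, $s\mapsto\ln h(e^s)$ is convex, $xh''\ge-(1-\beta)h'$, and $c\mapsto f_i(c\mathbf 1,p)/c$ is strictly decreasing if $\mathcal N_i\neq\emptyset$.

**Assumption 1.** The numbers $|\mathcal N_i|$ are independent Poisson variables with mean $n$. Each user carries an independent copy of a mark $(w,(g_z)_{z\in\mathbb Z^2})$. A user $j\in\mathcal N_i$ with this mark has $d_j=KBw/(n\ln2)$ and $g_{i+z,j}=g_z$ for $z\in\mathcal M$. The law of the mark is fixed, and for some $\alpha>2$ and $A\ge1$:

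(i) $w$ and all the numbers $(1+|z|)^\alpha g_z$ lie in $[1/A,A]$;

(ii) the law is invariant under $(g_z)_z\mapsto(g_{-z})_z$;

(iii) $\mathbb E\big[w\sum_{z\in\mathbb Z^2\setminus\{0\}}g_z/g_0\big]<1$.

Conditions (i) and (ii) cover square and hexagonal grids with users uniform in each cell, elevated antennas, power-law pathloss, and bounded i.i.d. shadowing. Condition (iii) ensures that the mean traffic can be supported. We define

$$\eta:=\sigma^2/p_{\max},\qquad \epsilon:=(\ln M)/n,$$

and we assume throughout that $\eta\le1$ and that $\epsilon\le\epsilon_0$ for a sufficiently small constant $\epsilon_0$. Note that $\epsilon\ge1/n$, so $n$ is large.

The load $\bar c$ of uniform traffic is the solution to

$$\bar c=\mathbb E\Big[w\,h\Big(\big(\bar c\textstyle\sum_zg_z+\eta\big)/g_0\Big)\Big].$$

The ratio of the right side to $\bar c$ is strictly decreasing in $\bar c$. Uniformly in $L$ and $\eta$, it exceeds 1 for small $\bar c$, and by (iii) it is below 1 for large $\bar c$. Hence the solution is unique and $\bar c\asymp1$.

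We close this section with two known results.

**Fact 1.** Let every $\mathcal N_i$ be nonempty.

(i) [2, 12] The mapping $f(\cdot,p)$ has at most one fixed point $\rho$. If $f(\rho',p)\le\rho'$ for some $\rho'\ge0$, then $\rho$ exists and $\rho\le\rho'$. If $\rho$ exists and $f(\rho',p)\ge\rho'\ge0$, then $\rho\ge\rho'$.

(ii) [4, Propositions 1 and 2] If a fixed point exists for some $p$, then Problem 1 has a unique solution, and it has the form $(c^\star\mathbf 1,p^\star)$.

**Fact 2** (Talagrand's inequality [13, 14]). Let $F$ take values in a Euclidean space, with $\|F\|\le b_0$. Let $Z$ be the norm of the centered sum of $F$ over a Poisson process with finite intensity measure $m$. Put $\bar Z:=(\mathbb EZ^2)^{1/2}$ and $s_0^2:=\sup_{\|a\|=1}\int\langle a,F\rangle^2dm$. For $y\ge1$, with probability at least $1-e^{-y}$,

$$|Z-\bar Z|\le C\Big(s_0\sqrt y+\sqrt{b_0\bar Zy}+b_0y\Big).$$

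The references treat sums of independent variables and center $Z$ at $\mathbb EZ$. The Poisson case follows by binomial approximation. Integrating the tail bounds the variance of $Z$, which allows us to center at $\bar Z$.

## 3. TRAFFIC FLUCTUATIONS

For a given mark, define

$$a_z:=\frac{\bar cg_z}{g_0},\quad b:=\frac\eta{g_0},\quad x:=\sum_za_z+b,\quad Y:=wh(x),\quad Y_z:=wh'(x)a_z.$$

Then $x\asymp1$ and $\mathbb EY=\bar c$. The numbers $J_z:=\mathbb EY_z$ satisfy $J_z=J_{-z}\asymp Y_z\asymp a_z\asymp|z|^{-\alpha}$. Since $\sum_zY_z\le\beta(x)Y$, we also have

$$\kappa:=1-\textstyle\sum_zJ_z/\bar c\asymp1 .$$

Write $p=p_{\max}e^u$ and $\nabla_zu_i:=u_{i+z}-u_i$. Omitting the user index from the marks, we have

$$f_i(c\mathbf 1,p)=\frac1n\sum_{j\in\mathcal N_i}w\,h\Big(\frac c{\bar c}\sum_za_ze^{\nabla_zu_i}+be^{-u_i}\Big).\tag{1}$$

The fluctuations of cell $i$ are described by

$$\xi_i:=\frac1n\sum_{j\in\mathcal N_i}Y-\bar c,\qquad\chi_{i,z}:=\frac1n\sum_{j\in\mathcal N_i}Y_z-J_z,\qquad\zeta_i:=\sum_z\frac{\chi_{i,z}^2}{J_z}.$$

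These variables are independent across cells, with $\mathbb E\xi_i^2=\mathbb E[Y^2]/n$ and $\mathbb E\zeta_i\lesssim1/n$. By Fact 2 and a union bound, w.h.p. we have for all $i,z,z'$

$$\begin{gathered}n/2\le|\mathcal N_i|\le2n,\qquad|\xi_i|\lesssim\sqrt\epsilon,\qquad|\chi_{i,z}|\lesssim\sqrt\epsilon J_z,\\ \Big|\frac1n\sum_{j\in\mathcal N_i}wh''(x)a_za_{z'}-\mathbb E[wh''(x)a_za_{z'}]\Big|\lesssim\sqrt\epsilon J_zJ_{z'}.\end{gathered}\tag{2}$$

We work on this event from now on. To expand (1), we introduce

$$(\mathcal Lu)_i:=-\sum_zJ_z\nabla_zu_i,\qquad\Gamma(u)_i:=\frac12\sum_zJ_z(\nabla_zu_i)^2,$$

$$Q(u)_i:=\Gamma(u)_i+\frac12\mathbb E\Big[wh''(x)\Big(\sum_za_z\nabla_zu_i\Big)^2\Big],$$

where the expectation is over one mark with $u$ held fixed. The Cauchy–Schwarz inequality and $xh''\ge-(1-\beta)h'$ give $Q(u)_i\asymp\Gamma(u)_i$.

The eigenvalues of $\mathcal L$ are $\varphi(k):=\sum_zJ_z(1-\cos k\cdot z)$ for $k\in\frac{2\pi}L\mathcal M$. For $t>0$, the operator $G_t:=(t+\mathcal L)^{-1}$ is convolution with a nonnegative symmetric kernel of total mass $1/t$, which we also denote by $G_t$. Put

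$$S_m(t):=\frac1M\sum_k(t+\varphi(k))^{-m}.$$

The kernel satisfies $\max_iG_t(i)=G_t(0)=S_1(t)$ and $\sum_iG_t(i)^2=S_2(t)$. For $t\le1$ we have $1\lesssim S_1\le\sqrt{S_2}\lesssim S_2$. The pathloss exponent enters our results through the quantities in Table 1.

**Table 1.** Dependence on the pathloss exponent.

| | $\Phi(s)$ | $\Lambda(t)$ | $\Pi(t)$ | $\Delta_0$ |
|---|---|---|---|---|
| $2<\alpha<3$ | $s^{\alpha-2}$ | $1$ | $t^2$ | $0$ |
| $\alpha=3$ | $s$ | $1$ | $t^2\ln(e/t)$ | $0$ |
| $3<\alpha<4$ | $s^{\alpha-2}$ | $1$ | $t^{2/(\alpha-2)}$ | $\epsilon^{(\alpha-2)/(2\alpha-6)}$ |
| $\alpha=4$ | $s^2\ln(e+1/s)$ | $\ln\ln(e^e/t)$ | $t/\ln(e/t)$ | $\frac{\epsilon}{\ln(1/\epsilon)}+\frac{\ln\ln n}{n}$ |
| $\alpha>4$ | $s^2$ | $\ln(e/t)$ | $t$ | $\epsilon$ |

**Lemma 1.** *We have $\varphi(k)\asymp\Phi(|k|)$ for $k\neq0$. For $0<t\le1$,*

$$S_1(t)\asymp\frac1{Mt}+\Lambda(t),\qquad t^2S_2(t)\asymp\frac1M+\Pi(t).$$

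*Proof.* Direct summation gives

$$\textstyle\sum_zJ_z\min\{1,s^2|z|^2\}\lesssim\Phi(s),\tag{3}$$

which bounds $\varphi$ from above. For the lower bound, keep the terms with $|z|\le\max\{1,\pi/|k|\}$. These points lie in $\mathcal M$, they satisfy $1-\cos k\cdot z\gtrsim(k\cdot z)^2$, and they form a set invariant under rotation by a right angle. Their contribution is therefore $\gtrsim|k|^2\sum|z|^{2-\alpha}\asymp\Phi(|k|)$.

Comparing each term of $S_m$ with an integral over the square of side $2\pi/L$ around $k$, we obtain

$$S_m(t)\asymp\frac1{Mt^m}+\int_0^1\frac{s\,ds}{(t+\Phi(s))^m}.$$

The entries of the table follow by splitting the integral at $\Phi(s)=t$. □

Collect all the variables $\xi_i$ and $\chi_{i,z}/\sqrt{J_z}$ in a vector $X$.

**Lemma 2.** *Let $q$ be a deterministic quadratic form with $0\le q\le\omega\|\cdot\|_2^2$, and let $\bar q:=\mathbb Eq(X)$. With probability at least $1-M^{-5}$,*

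$$|q(X)-\bar q|\lesssim\epsilon\omega+\sqrt{\epsilon\omega\bar q}+\sqrt\epsilon\,\bar q .$$

*In particular, for a deterministic vector $\nu\ge0$, each of the following holds with this probability:*

$$|\langle\nu,\xi\rangle|\lesssim\sqrt\epsilon\|\nu\|_2,\qquad\langle\nu,\zeta\rangle\lesssim\|\nu\|_1/n+\epsilon\|\nu\|_2.\tag{4}$$

*Proof.* Write $q=\|T\cdot\|_2^2$ with $\|T\|^2\le\omega$. A user of cell $i$ contributes to $X$ a vector of norm $O(1/n)$ supported on the coordinates of that cell. Hence Fact 2 applies to $Z=\|TX\|_2$ with $b_0\lesssim\sqrt\omega/n$ and $s_0^2\lesssim\omega/n$. For $y=5\ln M$ it gives $|Z-\sqrt{\bar q}|\lesssim\sqrt\epsilon(\sqrt\omega+\sqrt{\bar q})$, which implies the first claim. It follows that $q(X)\lesssim\bar q+\epsilon\omega$. For (4), take $q(X)=\langle\nu,\xi\rangle^2$ and $q(X)=\langle\nu,\zeta\rangle$. □

The first bound in (4) is attained somewhere in the network.

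**Lemma 3.** *If $\nu$ is a deterministic probability vector with $\|\nu\|_2^2\ge M^{\tau-1}$, then w.h.p. $\max_i(\nu*\xi)_i\gtrsim\sqrt\epsilon\|\nu\|_2$.*

*Proof.* After reflecting $\nu$, we need to bound the largest inner product of $\xi$ with a translate of $\nu$. Fix a small $\delta>0$, and let $I:=\{i:\nu_i\ge\delta^2\|\nu\|_2^2\}$. Then $|I|\le\delta^{-2}M^{1-\tau}$ and $\sum_{i\notin I}\nu_i^2\le\delta^2\|\nu\|_2^2$.

We choose $\lceil\delta^4M^\tau\rceil$ translates of the pair $(\nu,I)$, one at a time. The union $U$ of the earlier translates of $I$ has at most $\delta^2M$ points. By averaging, some translate of $\nu$ has squared norm at most $\delta^2\|\nu\|_2^2$ on $U$, and we choose it. Write it as $\nu'+\nu''$, where $\nu'$ is its restriction to the part of the translated $I$ outside $U$. Then $\|\nu''\|_2^2\le2\delta^2\|\nu\|_2^2$, and the vectors $\nu'$ have disjoint supports.

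The variables $Z=\langle\nu',\xi\rangle$ are thus independent. Each is centered compound Poisson, with variance $\asymp\|\nu\|_2^2/n$ and jumps in $[0,C\|\nu\|_2/n]$. Let $y:=(\tau/6)\ln M$, and choose $s>0$ with $s^2\operatorname{Var}Z=y$. The jumps of $sZ$ are nonnegative and $O(\sqrt\epsilon)$, so $\mathbb Ee^{sZ}\ge e^{y/2}$ and $\mathbb Ee^{2sZ}\le e^{4y}$. The Paley–Zygmund inequality gives

$$\mathbb P\big(e^{sZ}\ge\tfrac12e^{y/2}\big)\ge\tfrac14e^{-3y}=\tfrac14M^{-\tau/2}.$$

By independence, w.h.p. one of the variables satisfies $Z\ge y/(4s)\ge c_0\sqrt\epsilon\|\nu\|_2$, with $c_0$ independent of $\delta$. By (4), all the terms $\langle\nu'',\xi\rangle$ are $O(\delta\sqrt\epsilon\|\nu\|_2)$ w.h.p. A small constant $\delta$ completes the proof. □

We can now describe the network without power control.

**Proposition 1.** *W.h.p., the load $\rho^{\rm full}$ induced by $p=p_{\max}\mathbf 1$ exists, and $\|\rho^{\rm full}\|_\infty-\bar c\asymp\sqrt\epsilon$.*

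*Proof.* By (2) and Taylor's theorem, for $\|r\|_\infty\le\bar c/2$,

$$f_i(\bar c\mathbf 1+r,p_{\max}\mathbf 1)=\bar c+\xi_i+\frac1{\bar c}\sum_zJ_zr_{i+z}+O\big(\sqrt\epsilon\|r\|_\infty+\|r\|_\infty^2\big).$$

Apply Fact 1(i) with $r=\pm C\sqrt\epsilon\,\mathbf 1$. It shows that $\rho^{\rm full}=\bar c\mathbf 1+r$ exists and that $\|r\|_\infty\lesssim\sqrt\epsilon$. The fixed point equation then reads $(\kappa\bar c+\mathcal L)r=\bar c\,\xi+O(\epsilon)$. Thus $\kappa r=\nu*\xi+O(\epsilon)$ for the probability vector $\nu=\kappa\bar c\,G_{\kappa\bar c}$. Since $\|\nu\|_2\asymp1$, Lemma 3 gives the lower bound. □

## 4. THE OPTIMAL PEAK LOAD

We locate $c^\star$ with test allocations, using the following comparison principle of Collatz–Wielandt type.

**Lemma 4.** *Let $p>0$ and $\|p\|_\infty=p_{\max}$. If $f(c\mathbf 1,p)\le c\mathbf 1$, then Problem 1 has a solution and $c^\star\le c$. If Problem 1 has a solution and $f(c\mathbf 1,p)\ge c\mathbf 1$, then $c^\star\ge c$.*

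*Proof.* The first claim follows from Fact 1. For the second, let $i$ maximize $p_i/p_i^\star$. Then $p_i\ge p_i^\star$ and $p_l/p_i\le p_l^\star/p_i^\star$ for all $l$. Hence $f_i(c^\star\mathbf 1,p)\le f_i(c^\star\mathbf 1,p^\star)=c^\star$. Since $f_i(c\mathbf 1,p)/c$ is strictly decreasing in $c$, we get $c\le c^\star$. □

For $t\in[\eta,1]$, the log-power vector $v:=G_t\xi$ cancels most of $\xi$ to first order. The second-order terms that it leaves, and a majorant for them, are

$$V_i:=\sum_z\chi_{i,z}\nabla_zv_i+Q(v)_i,\qquad W_i:=\Gamma(v)_i+\zeta_i.$$

Define $\gamma_t:=n\,\mathbb EV_0$. The Cauchy–Schwarz inequality gives $|V_i|\lesssim W_i$ and $V_i\ge c_0\Gamma(v)_i-C\zeta_i$. Parseval's identity gives $n\,\mathbb E\Gamma(v)_i=\mathbb E[Y^2](S_1-tS_2)$. Therefore

$$\mathbb EW_i\lesssim S_1/n,\qquad|\gamma_t|\lesssim S_1,\qquad\gamma_t\ge c_0(S_1-tS_2)-C.\tag{5}$$

The maximum of $V_i$ over the network can be much larger than its mean. The next result, which is the main step, shows that a second correction of the powers replaces $V_i$ by its mean in all cells at once.

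**Proposition 2.** *There is a constant $\theta_0>0$ with the following property. Let $t\in[\eta,1]$ be deterministic, and suppose that*

$$\theta:=\Big(\frac{S_1(t)}{nt}+\epsilon S_2(t)\Big)^{1/2}\le\theta_0.$$

*Then w.h.p. Problem 1 has a solution, and*

$$\Big|\kappa(c^\star-\bar c)-\frac{\gamma_t}n\Big|\lesssim t\delta,\qquad\text{where }\ \delta:=\sqrt{\epsilon S_2(t)}+\theta^3 .$$

*Proof.* We write $G=G_t$, and we note that $\sqrt\epsilon\lesssim\sqrt{\epsilon S_2}\le\theta$.

*Step 1: concentration.* For any value of $\xi$, the relation $\mathcal Lv=\xi-tv$ gives

$$\Gamma(v)=v\,\mathcal Lv-\tfrac12\mathcal L(v^2)\le v\xi-\tfrac12(t+\mathcal L)(v^2).$$

Applying $G$ and using the Cauchy–Schwarz inequality twice, we get

$$(G\Gamma(v))_i\le(G(v\xi))_i\le\sqrt{S_2}\,\|v\|_\infty\|\xi\|_2\le S_2\|\xi\|_2^2 .$$

Also $(G\zeta)_i\le S_1\|X\|_2^2$. Thus, for a large $C$, both $(GW)_i$ and $(G(V+CW))_i$ are nonnegative quadratic forms in $X$ with $\omega\lesssim S_2$. By (5), their means are $O(\theta^2)$. Lemma 2 and a union bound show that w.h.p.

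$$\|v\|_\infty\lesssim\sqrt{\epsilon S_2},\qquad\|GW\|_\infty\lesssim\theta^2,\qquad\Big\|GV-\frac{\gamma_t}{nt}\mathbf 1\Big\|_\infty\lesssim\sqrt{\epsilon S_2}.\tag{6}$$

The rest of the proof is deterministic.

*Step 2: expansion.* Let $r$ be any vector with $\|r\|_\infty\le\theta$. Set $u:=v+r-\max_i(v_i+r_i)\mathbf 1$ and $p:=p_{\max}e^u$, so that $\|p\|_\infty=p_{\max}$ and $\|u\|_\infty\lesssim\theta$.

Consider (1) with $c=\bar c$. Replacing $be^{-u_i}$ by $b$ costs $O(\eta\|u\|_\infty)$. The remaining increment $\sum_za_z(e^{\nabla_zu_i}-1)$ of the argument of $h$ is $O(\theta)$, and its square is $O(\Gamma(u)_i)$. Taylor's theorem and (2) therefore give

$$f_i(\bar c\mathbf 1,p)-\bar c=\xi_i-(\mathcal Lu)_i+\sum_z\chi_{i,z}\nabla_zu_i+Q(u)_i+O\big(\theta\Gamma(u)_i+\eta\|u\|_\infty\big).$$

Substitute $\nabla_z u=\nabla_z v+\nabla_z r$ and $\xi-\mathcal Lv=tv$. The second-order terms involving $r$ are $O\big(\sqrt{W_i\Gamma(r)_i}+\Gamma(r)_i\big)$. Since $\eta\le t$, there is a constant $C_1$ such that

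$$\big|f_i(\bar c\mathbf 1,p)-\bar c-V_i+(\mathcal Lr)_i\big|\le C_1\Big(\theta W_i+\frac{\Gamma(r)_i}\theta\Big)+O\big(t\|v\|_\infty+t\|u\|_\infty\big).\tag{7}$$

*Step 3: the second correction.* For each choice of sign, put $V^\pm:=V\pm C_1\theta W$ and $\lambda:=\pm2C_1/\theta$. By (6), the linear mapping $y\mapsto\lambda G(V^\pm y)$ has $l_\infty$ operator norm $O(\theta)$. For small $\theta_0$, the equation

$$y=\mathbf 1+\lambda G(V^\pm y)$$

is therefore solved by a Neumann series, and $y=\mathbf 1+\lambda GV^\pm+O(\theta^2)=\mathbf 1+O(\theta)$. Define

$$r:=\lambda^{-1}\ln y=GV+O(\theta^3).$$

Then $\|r\|_\infty\lesssim\theta^2$, so $r$ is admissible in Step 2. We call the resulting allocation $p^\pm$. By (6), $r_i=\gamma_t/(nt)+O(\delta)$ for all $i$, which implies $\|u\|_\infty\lesssim\delta$.

Dividing the $i$th coordinate of $(t+\mathcal L)y=t\mathbf 1+\lambda V^\pm y$ by $\lambda y_i$, we obtain

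$$V_i^\pm+\frac1\lambda\sum_zJ_z\big(e^{\lambda\nabla_zr_i}-1\big)=\frac t\lambda\big(1-e^{-\lambda r_i}\big)=\frac{\gamma_t}n+O(t\delta).$$

Now use $e^s-1\ge s+s^2/4$ for $|s|\le1$. For the plus sign, the left side is at least $V_i^+-(\mathcal Lr)_i+C_1\Gamma(r)_i/\theta$. For the minus sign, it is at most $V_i^--(\mathcal Lr)_i-C_1\Gamma(r)_i/\theta$. Comparison with (7) gives, for all $i$,

$$f_i(\bar c\mathbf 1,p^+)-\bar c\le\frac{\gamma_t}n+Ct\delta,\qquad f_i(\bar c\mathbf 1,p^-)-\bar c\ge\frac{\gamma_t}n-Ct\delta.\tag{8}$$

*Step 4: adjusting the load.* By (1) and (2), for $|s|\le\bar c/2$,

$$f_i((\bar c+s)\mathbf 1,p^\pm)-(\bar c+s)=f_i(\bar c\mathbf 1,p^\pm)-\bar c-\kappa s+O(\theta|s|+s^2).$$

Take $s^\pm:=(\gamma_t/n\pm C_2t\delta)/\kappa$ with $C_2\geq1$. Since $|\gamma_t|/n\lesssim t\theta^2$ and $\delta\le2\theta$, the error term is $O((1+C_2^2\theta)t\delta)$. Choose $C_2$ large and then $\theta_0$ small. By (8), the left side is nonpositive for $(s^+,p^+)$ and nonnegative for $(s^-,p^-)$, in every cell. Lemma 4 shows that a solution exists and that $s^-\le c^\star-\bar c\le s^+$. □

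We next show that no power allocation, however uneven, can hide a sufficiently large group of crowded cells.

**Proposition 3.** *Suppose that (2) holds and that Problem 1 has a solution, and let $D:=\max\{c^\star-\bar c,0\}$. Then:*

*(i) $D\ge\max_i\big(\mu G_\mu(\xi-C\zeta)\big)_i$ for a deterministic $\mu\in\,]0,1]$ with $\mu\asymp\eta$;*

*(ii) $D\ge\langle\psi^2,\xi-C\zeta\rangle-C\langle\psi,\mathcal L\psi\rangle$ for every $\psi$ with $\|\psi\|_2=1$.*

*Proof.* Write $p^\star=p_{\max}e^u$, so that $u\le0$. Since $f_i(c\mathbf 1,p^\star)$ increases with $c$ and $f_i(c\mathbf 1,p^\star)/c$ decreases, we have $f_i(\bar c\mathbf 1,p^\star)\le\bar c+D$.

Fix a user of cell $i$, and let $x':=\sum_za_ze^{\nabla_zu_i}+be^{-u_i}$ and $\beta:=\beta(x)$. Convexity of $\ln h(e^s)$ and concavity of $s^\beta$ give

$$h(x')\ge h(x)(x'/x)^\beta\ge\frac{h(x)}x\Big(\sum_za_ze^{\beta\nabla_zu_i}+be^{-\beta u_i}\Big).$$

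Choose a constant $\beta_0>0$ with $2\beta_0\le\beta(x)$ for all marks. For every real $s$, the quotient $(e^{\beta s}-1)/\beta$ is nondecreasing in $\beta$ and at least $s$. Hence

$$h(x')\ge h(x)+h'(x)\Big(\sum_za_z\frac{e^{2\beta_0\nabla_zu_i}-1}{2\beta_0}-bu_i\Big).$$

Multiply by $w/n$ and sum over the users of the cell. By (2), $\frac1n\sum_jwh'(x)b\ge\mu$ for some $\mu$ as in the statement. With $m_{i,z}:=e^{\beta_0\nabla_zu_i}-1$, we obtain

$$D\ge\xi_i+\frac1{2\beta_0}\sum_z(J_z+\chi_{i,z})(2m_{i,z}+m_{i,z}^2)-\mu u_i .$$

By (2) we have $J_z+\chi_{i,z}\ge J_z/2$. Moreover, $2\chi m+Jm^2/2\ge-2\chi^2/J$ for $J>0$. Therefore

$$D\ge\xi_i-\frac{\zeta_i}{\beta_0}+\frac1{\beta_0}\sum_zJ_zm_{i,z}-\mu u_i.\tag{9}$$

(i) Since $m_{i,z}\ge\beta_0\nabla_zu_i$, (9) implies $D\mathbf 1\ge\xi-\zeta/\beta_0-(\mu+\mathcal L)u$. Apply $\mu G_\mu$ and use $u\le0$.

(ii) Drop the nonnegative term $-\mu u_i$ in (9), multiply by $\psi_i^2$, and sum over $i$. The inequality of arithmetic and geometric means gives

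$$\psi_i^2m_{i,z}+\psi_{i+z}^2m_{i+z,-z}\ge-(\nabla_z\psi_i)^2.$$

Since $J_z=J_{-z}$, we conclude that $\sum_{i,z}J_z\psi_i^2m_{i,z}\ge-\langle\psi,\mathcal L\psi\rangle$. □

We can now state the scaling law. With the entries of Table 1, define

$$\Delta:=\sqrt{\epsilon\,\Pi(\eta)}+\Delta_0,\qquad R:=\frac1n+\sqrt{\frac{\epsilon}{M^{1-\tau}}}.$$

**Theorem 1.** *Under Assumption 1, there are constants $\epsilon_0,C>0$ with the following property. Let $0<\eta\le1$ and $\epsilon\le\epsilon_0$. If $\alpha=3$, let also $\epsilon\ln n\le\epsilon_0$. Then w.h.p. Problem 1 has a solution, and:*

*(i) $|c^\star-\bar c|\le C\big(\Delta+1/n+\sqrt{\epsilon/M}\big)$;*

*(ii) if $\Delta\ge CR$, then $c^\star-\bar c\ge\Delta/C$, and hence $c^\star-\bar c\asymp\Delta$.*

*Proof.* Below, $N$ is a large constant that is chosen before $\epsilon_0$.

(i) Let $t_1:=\Delta_0+1/n+\sqrt{\epsilon/M}$ and $t:=\max\{\eta,Nt_1\}\le1$. We first check that $\Lambda(t)/n\le\Lambda(1/n)/n\lesssim t_1$. This is immediate for $\alpha\le4$. For $\alpha>4$, the quantity $\ln(en)/n$ is $O(\epsilon)$ if $M\ge\sqrt n$, and it is $O(\sqrt{\epsilon/M})$ otherwise. Since also $1/(nMt)\le t_1$, Lemma 1 gives $S_1(t)/n\lesssim t_1$. As $S_2$ is decreasing, Lemma 1 further gives

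$$\theta^2\lesssim\frac1N+\frac{\epsilon\,\Pi(Nt_1)}{(Nt_1)^2}.$$

In the five rows of Table 1, the last term is, respectively,

$$O(\epsilon),\quad O(\epsilon\ln n),\quad O\big(N^{-(2\alpha-6)/(\alpha-2)}\big),\quad O(1/N),\quad O(1/N).$$

Thus $\theta\le\theta_0$ for suitable $N$ and $\epsilon_0$. Since $t\theta^3\le t\theta^2\le S_1/n+t\sqrt{\epsilon S_2}$, Proposition 2 and (5) yield

$$|c^\star-\bar c|\lesssim t_1+t\sqrt{\epsilon S_2(t)}.$$

If $t=Nt_1$, the last term is at most $Nt_1$. If $t=\eta$, it is $O\big(\sqrt{\epsilon\Pi(\eta)}+\sqrt{\epsilon/M}\big)$ by Lemma 1.

(ii) It suffices to prove that each term of $\Delta$ is $O(D+R)$. Lemma 3 and (4) show that, for a deterministic probability vector $\nu$ with $\|\nu\|_2^2\ge M^{\tau-1}$, w.h.p.

$$\max_i\big(\nu*(\xi-C\zeta)\big)_i\ge c_0\sqrt\epsilon\|\nu\|_2-C/n.\tag{10}$$

If instead $\|\nu\|_2^2<M^{\tau-1}$, then $\sqrt\epsilon\|\nu\|_2\le R$.

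Take first $\nu=\mu G_\mu$, for which $\|\nu\|_2^2\gtrsim\Pi(\eta)$ by Lemma 1. Using Proposition 3(i) when (10) applies, we obtain in both cases $\sqrt{\epsilon\Pi(\eta)}\lesssim D+R$. This settles the case $\alpha\le3$.

Next, for $1\le\ell\le L/4$, let $\psi$ be the unit vector proportional to $\max\{1-|i|/\ell,0\}$. Then $\|\psi^2\|_2\asymp1/\ell$ and $\sum_i(\nabla_z\psi_i)^2\lesssim\min\{1,|z|^2/\ell^2\}$. By (3), $\langle\psi,\mathcal L\psi\rangle\lesssim\Phi(1/\ell)$. Applying Proposition 3(ii) to the translates of $\psi$, and (10) to $\nu=\psi^2$, we get

$$D+CR\ge c_0\sqrt\epsilon/\ell-C\Phi(1/\ell).\tag{11}$$

If $\ell>L/4$ or $\|\psi^2\|_2^2<M^{\tau-1}$, then $\sqrt\epsilon/\ell\lesssim R$, so (11) holds in these cases too. Choose

$$\ell=\begin{cases}N\epsilon^{-1/(2\alpha-6)},&3<\alpha<4,\\ N\epsilon^{-1/2}\ln(1/\epsilon),&\alpha=4,\\ N\epsilon^{-1/2},&\alpha>4.\end{cases}$$

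For large $N$, the negative term in (11) is at most half of the positive term in absolute value. The positive term has order $\epsilon^{(\alpha-2)/(2\alpha-6)}$, $\epsilon/\ln(1/\epsilon)$, and $\epsilon$, respectively.

Only the term $\Theta:=(\ln\ln n)/n$ for $\alpha=4$ remains. We have shown that

$$\Sigma:=\sqrt{\epsilon\Pi(\eta)}+\epsilon/\ln(1/\epsilon)+R\lesssim D+R,$$

so we may assume that $\Sigma\le\Theta/N^2$ for a new large constant $N$. Put $t:=\max\{\eta,N\Theta\}$. Since $\epsilon\ge1/n$ and $n$ is large, the bound on $\Sigma$ forces $M\ge n$ and $t\le n^{-1/2}$. By Lemma 1, $S_1\asymp\ln\ln n$ and $tS_2\lesssim1$, so (5) gives $\gamma_t/n\gtrsim\Theta$. Furthermore,

$$\epsilon\,\Pi(N\Theta)\lesssim N\Theta\,\epsilon/\ln n\le N\Theta\Sigma\le\Theta^2/N .$$

Hence $t\sqrt{\epsilon S_2}\lesssim\Theta/\sqrt N$, $t\theta^2\lesssim\Theta$, and $\theta^2\lesssim1/N$. The error in Proposition 2 is therefore $O(\Theta/\sqrt N)$, and $D\gtrsim\Theta$ for large $N$. □

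In words, two effects limit power control. Noise and the power limit allow a cell to average its traffic with only about $1/\Pi(\eta)$ cells, which gives the first term of $\Delta$. Even without noise, a rare crowded region of radius $\ell$ has an excess load of order $\sqrt\epsilon/\ell$, while it can export only $O(\Phi(1/\ell))$. The excess wins at large radii precisely when $\alpha>3$. The term $\sqrt{\epsilon/M}$ in (i) is, up to a logarithmic factor, the relative fluctuation of the total traffic.

When both effects are negligible, we can identify what is left. Define

$$\varphi_1(k):=\sum_z\mathbb E[YY_z](1-\cos k\cdot z),$$

$$\varphi_2(k):=\varphi(k)+\frac12\mathbb E\Big[wh''(x)\Big|\sum_za_z(e^{\mathrm ik\cdot z}-1)\Big|^2\Big].$$

**Theorem 2.** *Let Assumption 1 hold with $2<\alpha<4$. Consider a sequence of networks with $0<\eta\le1$ along which $\epsilon\to0$ (also $\epsilon\ln n\to0$ if $\alpha=3$), $n\Delta\to0$, and $n(\ln M)/M\to0$. Then $n(c^\star-\bar c)\to\gamma/\kappa$ in probability, where*

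$$\gamma:=\int_{[-\pi,\pi]^2}\left(\frac{\mathbb E[Y^2]\,\varphi_2(k)}{\varphi(k)^2}-\frac{\varphi_1(k)}{\varphi(k)}\right)\frac{dk}{(2\pi)^2}.$$

*In the limit $\gamma/\kappa$, all quantities are evaluated with $\eta=0$ and with sums over $\mathbb Z^2\setminus\{0\}$.*

*Proof.* The hypotheses imply $n\to\infty$, $M/n\to\infty$, and $\eta\to0$. Fix a large $N$, and put $t:=\max\{\eta,N/n\}$. By Lemma 1, $S_1(t)\lesssim1$ and

$$n^2t^2\epsilon S_2(t)\lesssim\frac{n\ln M}M+(n\Delta)^2+n^2\epsilon\,\Pi(N/n).$$

Up to a factor depending on $N$, the last term is at most $\epsilon$, $\epsilon\ln n$, and $(n\Delta_0)^{(2\alpha-6)/(\alpha-2)}$ in the first three rows of Table 1, respectively. So the right side tends to zero. It follows that eventually $nt\theta^2\lesssim1$ and $\theta^2\lesssim1/N$. Proposition 2 gives, w.h.p.,

$$|n\kappa(c^\star-\bar c)-\gamma_t|\le o(1)+C/\sqrt N.$$

Independence across cells, the identity $n\,\mathbb E[\xi_i\chi_{i,z}]=\mathbb E[YY_z]$, and Parseval's identity show that

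$$\gamma_t=\frac1M\sum_{k\ne0}\left(\frac{\mathbb E[Y^2]\,\varphi_2(k)}{(t+\varphi(k))^2}-\frac{\varphi_1(k)}{t+\varphi(k)}\right).$$

By dominated convergence and uniqueness, $\bar c$ tends to its value for the infinite noiseless network. So do $\kappa$ and $\mathbb E[Y^2]$, and so do $\varphi,\varphi_1,\varphi_2$, uniformly in $k$. Since $0\le\varphi_1,\varphi_2\lesssim\varphi$, the summands are $O(|k|^{2-\alpha})$. The frequencies with $|k|\le s$ thus contribute $O(s^{4-\alpha})$, and the others form a convergent Riemann sum. Hence $\gamma_t\to\gamma$. Letting $N\to\infty$ completes the proof. □

## 5. EXAMPLES

**Weak noise.** In the setting of Theorem 1, let $\eta\le1/n$ and $M\ge n^2$, and take $\tau=1/4$. Then $R\lesssim1/n$, and Young's inequality gives $\Delta\lesssim\Delta_0+1/n$. The excess at full power has order $\sqrt\epsilon$ for every exponent, whereas w.h.p.

$$c^\star-\bar c\ \ \begin{cases}=O(1/n),&2<\alpha\le3,\\ =O(1/n),&3<\alpha<4,\ \ \ln M\le Cn^{(4-\alpha)/(\alpha-2)},\\ \asymp\epsilon^{(\alpha-2)/(2\alpha-6)},&3<\alpha<4,\ \ \ln M>Cn^{(4-\alpha)/(\alpha-2)},\\ \asymp\epsilon/\ln(1/\epsilon)+(\ln\ln n)/n,&\alpha=4,\\ \asymp\epsilon,&\alpha>4.\end{cases}$$

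Slowly decaying interference thus helps the network to absorb fluctuations.

**Fixed noise.** Let $\eta$ be fixed, and let $\epsilon\to0$ and $M\to\infty$ within the range of Theorem 1. Then

$$\frac{c^\star-\bar c}{\|\rho^{\rm full}\|_\infty-\bar c}\asymp\sqrt{\Pi(\eta)}.$$

The reduction factor has order $\eta$ for $\alpha<3$, but only $\sqrt\eta$ for $\alpha>4$.

**The order $1/n$ is attained.** In Theorem 2, suppose that the gains are deterministic, and write $\beta=\beta(x)$. Then $\varphi_1=\mathbb E[Y^2]\varphi/\bar c$. The bound $xh''\ge-(1-\beta)h'$ gives $\varphi_2\ge\varphi-(1-\beta)\varphi^2/(2\beta\bar c)$. The average of $\varphi$ over $k$ is $\beta\bar c$, so by Jensen's inequality the average of $1/\varphi$ is at least $1/(\beta\bar c)$. Therefore

$$\gamma\ge\frac{\mathbb E[Y^2]\,(1-\beta)}{2\beta\bar c}>0 .$$

**A bound on the network size is necessary.** Suppose that two adjacent cells $i$ and $l$ each have at least $Nn$ users. Since $h(x)>x$, any fixed point satisfies $\rho_ip_i>c_0N\rho_lp_l$ and $\rho_lp_l>c_0N\rho_ip_i$, which is impossible for $N\ge1/c_0$. Disjoint adjacent pairs are crowded in this way independently, each with probability at least $e^{-Cn}$. For $M\ge e^{2Cn}$, Problem 1 is therefore infeasible w.h.p. For $\alpha\ne3$, the range $M\le e^{\epsilon_0n}$ in Theorem 1 is thus optimal up to the constant in the exponent.

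## 6. SUMMARY AND CONCLUSIONS

On planar grids with Poisson traffic and small $(\ln M)/n$, we have determined the order of the gap between the optimal peak load and the load of uniform traffic, up to the additive term $R$. In large networks with weak noise, power control alone improves on the square-root law. For pathloss exponents below 3, it keeps the gap at $O(1/n)$ even when the number of cells is exponential in $n$.

The constants in Theorem 1 are not explicit, and we have determined the sign of $\gamma$ only for deterministic gains. For $\alpha=3$, the range $n/\ln n\ll\ln M\lesssim n$ is not covered. The analysis also requires statistically identical cells, so it does not describe the systematic imbalance of layouts such as the stadium in [4].
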